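# What Is the Uniform Reward Prior Biased Toward? Volumes and Centroids of Feasible Sets in the Hypercube

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the uniform prior on the hypercube of rewards, the standard uninformative prior of Bayesian Inverse Reinforcement Learning (IRL). Lazzati and Metelli showed on a two-state example that it is *biased*: some policies are more likely to be optimal than others. We ask which policies it favors, and by how much. The answer is governed by the *steering* of a policy, the probability flow that it redirects between states relative to random play. The log-bias of a policy is comparable to its squared steering, up to an additive term that is bounded when transitions are diffuse. For random environments with $S$ states and roughly $K$ successors per action, we derive *closed-form* asymptotics for the volume and the centroid of all feasible sets simultaneously. We also find a *phase transition*: the total variation bias tends to $0$ if $K\gg\sqrt S$, and to $1$ if $\log^4S\le K\ll\sqrt S$.

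## 1 Introduction

IRL [1] infers a reward from the behavior of an expert. Many rewards explain the same behavior, and together they form the *feasible set* [2]. Bayesian IRL [3] resolves this ambiguity by averaging under a prior. Without domain knowledge, the usual prior is uniform on a hypercube, and the average is approximated by sampling.

Lazzati and Metelli [4] observed that the feasible sets of different policies can cut unequal volumes from the hypercube. They concluded that this prior encodes knowledge that the learner does not have. They then built an unbiased prior whose centroid, for an optimal expert that visits every state, is the indicator of the expert's actions.

This raises a question: *what knowledge does the hypercube encode?* Without an answer, we know neither when the prior needs replacing nor what the replacement discards. The difficulty is that the volumes are exponentially small and exponentially many, so they must be estimated in relative terms.

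In this paper, we show that the hypercube expects the expert to head toward some states and away from others.

**Contributions.**

- For every environment, we bound the bias of each policy above and below by its squared steering, up to an explicit additive term. The same bounds hold for the squared distance between the hypercube centroid and that of [4] (Section 4).
- For random environments, we give closed forms for all volumes and centroids. Under a uniformly random transition model, all policies are equally likely up to a constant factor, and this factor does not tend to one (Section 5.1).
- We prove that the total variation bias has a threshold at $\sqrt S$ successors per action (Section 5.2).

Appendix A discusses further related work, and Appendices B–F contain the proofs.

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $\mathbf 1$ for an all-ones vector. "W.h.p." means with probability tending to one as $S\to\infty$.

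**Markov Decision Processes.** An environment has $S$ states, $A\ge2$ actions, a discount $\gamma\in(0,1)$, and a transition matrix $P\in\mathbb R^{SA\times S}$ with rows $p_{sa}=p(\cdot|s,a)$. A *sub-policy* is an array $\rho\ge0$ with $\sum_a\rho_{sa}\le1$ for all $s$. For $B\in\mathbb R^{SA\times S}$, the square matrix $B_\rho$ has rows $\sum_a\rho_{sa}B_{sa}$, so $\|B_\rho\|\le\|B\|$. The letter $\pi$ always denotes a deterministic policy, and $\mathsf u$ is the uniformly random policy.

**Sets of rewards.** Let $\mathcal R_\pi\subseteq\mathbb R^{SA}$ contain the rewards for which $\pi$ is optimal in every state. This is the set $\mathcal R^{\mathrm{OPT},\mathcal S}_{\mathcal M,\pi}$ of [4]. We use the hypercube $\mathfrak R=[0,1]^{SA}$, which is equivalent to $[-1,1]^{SA}$ because $r\mapsto2r-\mathbf 1$ preserves optimal policies. Almost every reward has a unique optimal policy $\pi^*$.

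## 3 Problem Setting and Existing Results

### 3.1 Problem Setting

We want to compute
$$Z_\pi:=A^S\operatorname{vol}(\mathfrak R\cap\mathcal R_\pi),\qquad \bar r_\pi:=\text{the centroid of }\mathfrak R\cap\mathcal R_\pi .$$
Thus $Z_\pi$ is the prior probability that $\pi^*=\pi$, divided by its fair share. The prior is unbiased in the sense of [4] exactly when $Z_\pi\equiv1$. The total variation distance between the law of $\pi^*$ and the uniform law is
$$\mathrm{TV}:=\tfrac12A^{-S}\sum_\pi|Z_\pi-1|.$$

We compare $\bar r_\pi$ with
$$r^\circ_\pi(s,a):=\frac{1+\mathbb 1\{a=\pi(s)\}}2\,\mu,\qquad \mu:=\frac A{A+1}.$$
Up to rescaling, this is the centroid of [4, Section 4.2] for an expert that visits every state.

### 3.2 Existing Results

**Existence of bias.** Lazzati and Metelli exhibit a two-state environment with $Z_\pi\ne1$. They also show that $\mathbb E Z_\pi=1$ when the transition model is uniformly random [4, Appendix C.4]. This follows from relabeling actions, and leaves open how biased a typical environment is.

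**Optimality probabilities.** Turner et al. [5] use symmetries of the environment to prove that certain behaviors are more often optimal than others. Their results concern state-only rewards, and order probabilities without estimating them.

**Random environments.** Harwood et al. [6] show that the optimal policy for a *known* nonconstant state reward carries $S\log_2A$ bits about a uniformly random environment. Stamatescu [7] derives mean-field equations for optimal values, averaged over Dirichlet transitions. We are not aware of earlier asymptotics for $Z_\pi$ or $\bar r_\pi$ given the transitions.

## 4 Our Approach

We first introduce the statistic that controls the bias (Section 4.1), and then state bounds for arbitrary environments (Section 4.2).

### 4.1 The Steering of a Policy

The *steering* of $\pi$ is the vector
$$h_\pi(s'):=\sum_s\Big(p(s'|s,\pi(s))-\frac1A\sum_ap(s'|s,a)\Big).$$
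It measures how much more flow enters $s'$ under $\pi$ than under random play. Its entries sum to zero. We mostly use its multiple
$$g_\pi:=\alpha\gamma h_\pi,\qquad\alpha:=\frac{A^2}{A-1}.$$

Our main tool is a change of variables. We replace the maximum in the Bellman equation by a *quantile of that maximum, conditioned on $\pi(s)$ attaining it*. The resulting operator is still a contraction. Its fixed points parametrize the feasible value functions by $S$ independent variables, and $Z_\pi$ becomes an expectation whose leading factor is $\exp(g_\pi\cdot V^\pi)$ (Lemma 6).

### 4.2 Bounds for Arbitrary Environments

Let $\kappa:=S\max p(s'|s,a)$. Let $L$ be an upper bound on the column sums of $(I-\gamma P_\pi)^{-1}$ over all $\pi$. This is a concentrability coefficient, and $L=1+\gamma\kappa/(1-\gamma)$ is always valid.

**Theorem 1.** *There is a constant $C$, depending only on $A$ and $L$, such that for every environment and every $\pi$, both $\log Z_\pi$ and $\|\bar r_\pi-r^\circ_\pi\|^2$ lie in the interval*
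$$\Big[\ \|g_\pi\|^2/C-C\kappa,\quad C\|g_\pi\|^2+C\kappa\ \Big].$$

Suppose that $A$, $\gamma$ and $\kappa$ are fixed while $S$ grows. Then the bias is one-sided: *every* policy keeps a constant fraction of its fair share. A policy is favored by an unbounded factor if and only if its steering is unbounded. The two centroids move far apart on exactly these policies.

For example, split the states into two halves, and let action $a\in\{1,2\}$ lead uniformly to half $a$. Then $\kappa=2$. A policy that plays action 1 in a fraction $\phi$ of the states has $\|h_\pi\|^2=S(2\phi-1)^2$, so the bias can be exponential.

The theorem also covers local dynamics. On a planar grid with moves of range $D$ and transition probabilities $O(D^{-2})$, only $O(k^2D^2)$ states reach a given state in $k$ steps. Hence $L=O((1-\gamma)^{-3})$ and $\kappa=O(S/D^2)$.

## 5 Analysis of Random Environments

Fix $A$ and $\gamma$. Draw the rows $p_{sa}$ independently from $\mathrm{Dirichlet}(K/S,\dots,K/S)$, where
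$$\log^4S\le K\le S,\qquad n:=S/K.$$
Each action has effectively about $K$ successors. The case $K=S$ is the uniform law of [4, Appendix C.4].

### 5.1 Closed-Form Volumes and Centroids

Let $Y$ be the maximum of $A$ independent uniform variables on $[0,1]$. It has mean $\mu$ and variance $\sigma^2=A/((A+1)^2(A+2))$. Define
$$\Lambda(t):=\log\mathbb Ee^{t(Y-\mu)},\qquad m(t):=\mu+\Lambda'(t),$$
$$\chi:=\tfrac12\alpha^2\sigma^2(1-1/A),\qquad \ell_\pi:=\operatorname{tr}(P_\pi-P_{\mathsf u}).$$

**Theorem 2.** *W.h.p., uniformly over all $A^S$ policies,*
$$\log Z_\pi=\sum_s\Lambda(g_\pi(s))-\frac{\gamma A}{A^2-1}\,\ell_\pi-\chi\gamma^2n+o(n),$$
*and, up to an error of Euclidean norm $o(\sqrt n)$,*
$$\bar r_\pi(s,a)=\frac{1+\mathbb 1\{a=\pi(s)\}}2\;m(g_\pi(s)).$$

The first formula says that the prior favors steering and penalizes self-loops. The second says that the hypercube centroid is the centroid of [4], reweighted toward the states to which the expert steers, since $m$ is increasing and $m(0)=\mu$. This preference among states is what the unbiased prior discards.

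For $K=S$, the theorem gives every volume up to a factor $1+o(1)$. The error in the centroid, taken over all $SA$ entries, tends to zero.

**Proposition 3.** *W.h.p., $\log(\max_\pi Z_\pi/\min_\pi Z_\pi)=\Theta(S/K)$. If $K=S$ and $A=2$, then w.h.p.*
$$\frac{\max_\pi Z_\pi}{\min_\pi Z_\pi}\le e^{\gamma^2+2\gamma/3}+o(1)<5.3 .$$

### 5.2 A Phase Transition

Proposition 3 concerns extreme policies. For the bulk of the policies, the bias appears at a different scale.

**Theorem 4.** *In probability, $\mathrm{TV}\to0$ if $K/\sqrt S\to\infty$, and $\mathrm{TV}\to1$ if $K/\sqrt S\to0$.*

Above the threshold, the optimal policy for an unknown reward is asymptotically independent of the environment, in contrast with the known-reward setting of [6]. Below it, the prior puts almost all of its mass on a vanishing fraction of the policies, although $\mathbb EZ_\pi=1$ for every $\pi$.

## 6 Conclusion

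We identified the bias of the uniform reward prior as a preference for steering, and computed its effect on volumes and centroids. In random environments, the bias found in [4] is negligible in total variation above $\sqrt S$ successors per action, and maximal below.

**Limitations and future directions.** We treat optimal experts whose policy is known in every state. Theorem 1 does not distinguish between policies under deterministic dynamics, where $\kappa=S$. Bounded $K$, the critical window $K\asymp\sqrt S$, and stochastic experts remain open.

## A Additional Related Work

Parametrizing feasible rewards by value functions goes back to [2], and [4] uses the resulting determinant to compute volumes. Turning a constrained integral into an expectation through conditional quantiles is the idea of the GHK simulator [9]. There the variables are generated sequentially, while ours solve a fixed-point equation.

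Our use of the Gibbs principle with transport inequalities follows the mean-field literature, in particular [8]. The main theorem of [8] requires a smooth, strongly log-concave density, so it does not apply to our polytopes. The statistic in Appendix F.2 is of the type used in [10].

## B Additional Notation and Tools

The constant $C$ may change between occurrences, and we write $g=g_\pi$. Let $F(t)=\min(1,\max(0,t))$ and $\Delta=P-\mathbf 1\mathbf 1^\top/S$. For $t\in\mathbb R^S$, let $\nu_t$ be the law on $(0,1)^S$ with density proportional to $\prod_sy_s^{A-1}e^{t_sy_s}$. Its coordinates have means $m(t_s)$.

**(T1)** The law $\nu_t$ is 1-strongly log-concave. Hence $\operatorname{Var}_{\nu_t}\phi\le\operatorname{Lip}(\phi)^2$, and $W_2^2(Q,\nu_t)\le2\mathrm{KL}(Q\|\nu_t)$ for every law $Q$ [11].

**(T2)** Since $0\le\Lambda''\le1/4$ and $|\Lambda'''|\le1$, we have $0\le\Lambda(t)\le t^2/8$, $|\Lambda(t)-\sigma^2t^2/2|\le|t|^3$, and $\mathrm{KL}(\nu_t\|\nu_0)\le\|t\|^2/8$.

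**(T3)** The Gibbs principle states that $\log\mathbb E_\nu e^H\ge\mathbb E_QH-\mathrm{KL}(Q\|\nu)$, with equality for $Q\propto e^H\nu$.

**(T4)** Let $X$ be a function of $\pi$, and let $X_s$ be its minimum over the action in state $s$. The law proportional to $e^X$ has KL divergence at most $\frac12\max_\pi\sum_s(X-X_s)^2$ from the uniform law [12, Theorem 6.6].

**(T5)** Suppose that a matrix with $O(S)$ rows and columns has independent centered entries bounded by $b$, and that the variances in each row and column sum to at most $\varsigma^2$. Then its norm is $O(\varsigma+b\sqrt{\log S})$ w.h.p. [13, Corollary 3.12 and Remark 3.13].

**(T6)** Let $d_i\in\mathbb R^S$ be independent, with $\mathbb Ed_id_i^\top\preceq\tau_iI$. Put $\tau=\sum_i\tau_i$, $b=\sum_i\mathbb Ed_i$ and $U=\sum_{i\ne j}d_i\cdot d_j$. Then
$$\mathbb E(U-\|b\|^2)^2\le C(S\tau^2+\tau\|b\|^2).$$
Indeed, with $b_i=\mathbb Ed_i$ and $\tilde d_i=d_i-b_i$,
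$$U-\|b\|^2=-\sum_i\|b_i\|^2+2\sum_i(b-b_i)\cdot\tilde d_i+\sum_{i\neq j}\tilde d_i\cdot\tilde d_j.$$
Since $\|b_i\|^2\le\tau_i$, the three terms have second moments at most $\tau^2$, $8\tau(\|b\|^2+\tau)$ and $2S\tau^2$.

## C The Quantile Bellman Equation

### C.1 A Single State

Label the chosen action by 1. For continuation values $c\in\mathbb R^A$, put
$$f(t,c):=\mathbb 1\{0\le t-c_1\le1\}\prod_{a\ge2}F(t-c_a).$$
For uniform rewards, this is the density of $\max_a(r_a+c_a)$ on the event that action 1 attains the maximum.

Fix $0<\eta\le(1-\gamma)/4$. We restrict $t$ to one of two windows $\mathcal I$, each with a convex domain $\mathcal D$ for $c$:

- The *full* window is $\mathcal I=\mathbb R$, with $\mathcal D=\mathbb R^A$.
- The *narrow* window is $\mathcal I=[-\eta,1+\eta]$. Here $\mathcal D$ consists of those $c$ for which $0,c_1,\dots,c_A$ lie in an interval of length $1-2\eta$.

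Define
$$q(c):=A\int_{\mathcal I}f(t,c)\,dt,\qquad\lambda(c):=\alpha\Big(c_1-\frac1A\sum_ac_a\Big),\qquad\omega:=\log q-\lambda .$$
For $y\in(0,1)$, let $T(y,c)$ be the quantile of order $y^A$ of the density $Af\mathbb 1_{\mathcal I}/q$. If $q(c)=0$, set $T(y,c)=c_1+1$.

**Lemma 5.** *The following hold on $\mathcal D$.*

*(a) $T(y,0)=y$. For all $y,c,c'$, there is $\rho\ge0$ with $\sum_a\rho_a\le1$ and $T(y,c')-T(y,c)=\rho\cdot(c'-c)$.*

*(b) $T(\cdot,c)$ is $A$-Lipschitz.*

*(c) For $\|c\|_\infty<\eta$, the two windows give the same $T$ and $\omega$. There $T$ is $C^1$ and $\omega$ is $C^{1,1}$, with $\omega(0)=0$, $\nabla\omega(0)=0$, and*
$$\nabla_cT(y,0)=\rho^\circ(y):=\Big(y,\frac{1-y}{A-1},\dots,\frac{1-y}{A-1}\Big).$$

*(d) $\omega\le0$. For the narrow window, $\phi=\omega$ satisfies, with $C=C(A,\eta)$,*
$$|\phi(c)-\phi(c')|\le C(\|c\|+\|c'\|)\,\|c-c'\|.\tag{1}$$

*Proof.* (a) The first claim follows from $f(t,0)=t^{A-1}$ on $[0,1]$. Write the window as a factor $\mathbb 1_{\mathcal I}(t-c_0)$, with $c_0=0$. Every factor then has the form $\phi(t-c_a)$ with $\phi$ log-concave. For $t\le t'$ and $b\le b'$, log-concavity gives
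$$\phi(t-b')\phi(t'-b)\le\phi(t-b)\phi(t'-b').$$
So the density increases with $(c_0,c)$ in the likelihood ratio order, and $T$ is nondecreasing in $(c_0,c)$ where $q>0$.

The case $q=0$ arises only for the full window, by the proof of (d), and it means $\max_ac_a\ge c_1+1$. Otherwise $\max_ac_a\le T\le c_1+1$, so our convention preserves monotonicity. Adding a constant to all of $c_0,\dots,c_A$ adds it to $T$. Hence $T(y,c')-T(y,c)$ lies in the convex hull of $0$ and the numbers $c'_a-c_a$.

(b) Assume $q>0$, and let $[l,l']$ be the support, so $l'-l\le1$. The integral $\Phi(t)=\int_l^tf$ is the volume of
$$\{(\tau,r_2,\dots,r_A):\ l\le\tau\le t,\ \ 0\le r_a\le\min(1,\tau-c_a)\}.$$
By Brunn–Minkowski, $(\Phi/\Phi(l'))^{1/A}$ is concave. Its slope is therefore at least $f(l')/(A\Phi(l'))$, which is at least $1/A$ because $f$ is nondecreasing on $[l,l']$. Its inverse is $T(\cdot,c)$.

(c) For these $c$, the support lies in both windows, and
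$$q(c)=A\int_0^1\prod_{a\ge2}F(t+c_1-c_a)\,dt.$$
Differentiating under the integral shows that $q$ is $C^{1,1}$, with $q(0)=1$ and $\nabla q(0)\cdot c=\lambda(c)$. Likewise $\Phi$ is $C^1$ in $(t,c)$, so $T$ is $C^1$ by the implicit function theorem. At $c=0$,
$$\partial_t\log\Phi=\frac At,\qquad\partial_{c_a}\log\Phi=-\frac{A}{(A-1)t}\quad(a\ge2).$$
Differentiating $A\Phi(T)/q=y^A$ gives $\partial_{c_a}T=(1-y)/(A-1)$. The $A$ partial derivatives sum to one.

(d) For the full window, $q$ is log-concave by Prékopa's theorem, so $\log q\le\lambda$. Narrowing the window decreases $q$.

For the narrow window, let $j=\max(0,c_1,\dots,c_A)$. On $[j+\eta,j+2\eta]\subseteq\mathcal I$ we have $f\ge\eta^{A-1}$, so $q\ge A\eta^A$. Thus $\omega$ is Lipschitz on $\mathcal D$. Together with (c), this gives $\|\nabla\omega\|\le C\|c\|$ almost everywhere, and (1) follows. ∎

### C.2 The Change of Variables

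We use two ways of assigning continuation values $c(v)\in\mathbb R^{SA}$ to $v\in\mathbb R^S$:

- **(I)** $c(v)=\gamma(Pv-\mu\mathbf 1)$, with $B=P$.
- **(II)** $c(v)=\gamma\Delta v$, with $B=\Delta$, when $\|\Delta\|\le1$.

Fix $\pi$, and let $x_s=r(s,\pi(s))$. In both cases, the equations $x_s=v_s-c_{s\pi(s)}(v)$ define an affine bijection between $x$ and $v$. The vector $v$ equals $V^\pi$ up to a constant, and $v_s-c_{sa}=V^\pi(s)-\gamma p_{sa}\cdot V^\pi$. Hence
$$r\in\mathcal R_\pi\iff r(s,a)\le v_s-c_{sa}(v)\ \text{ for all }s\text{ and }a\ne\pi(s).\tag{2}$$

If $v\in\mathcal I^S$, then $c_s(v)\in\mathcal D$, because $\gamma(1+2\eta)\le1-2\eta$. In state $s$, the functions of Appendix C.1 are taken with $\pi(s)$ as the chosen action.

**Lemma 6.** *For each $y\in(0,1)^S$, the equations $v_s=T(y_s,c_s(v))$ have a unique solution $v=v(y)\in\mathcal I^S$. At this solution, put $\rho_s=\nabla_cT(y_s,c_s)$ and*
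$$H:=\sum_s\log q(c_s)=g\cdot v+\sum_s\omega(c_s),\qquad J:=\frac{\det(I-\gamma B_\pi)}{\det(I-\gamma B_\rho)}.$$
*Then $\rho$ exists and is a sub-policy for almost every $y$ with $H>-\infty$.*

*Let $r$ be uniform on $\mathfrak R$. On the event $\{\pi^*=\pi,\ v\in\mathcal I^S\}$, almost surely $v=v(y)$ for a unique $y$. This $y$ has sub-probability density $A^{-S}Je^H$ with respect to $\nu_0$.*

*Proof.* By Lemma 5(a), the equations define a $\gamma$-contraction of $\mathcal I^S$, in the maximum norm for (I) and in the Euclidean norm for (II). The two expressions for $H$ agree because $\sum_s\lambda(c_s)=g\cdot v$.

By (2), the density of $v$ on the event is $\det(I-\gamma B_\pi)\prod_sf(v_s,c_s)$. Up to a null set, it lives on the open set where each $v_s$ is interior to the support of $f(\cdot,c_s)\mathbb 1_{\mathcal I}$. On that set, define
$$u_s:=\frac A{q(c_s)}\int_{-\infty}^{v_s}f(t,c_s)\mathbb 1_{\mathcal I}(t)\,dt,\qquad y_s:=u_s^{1/A}.$$
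Uniqueness of the fixed point makes $v\mapsto y$ a bijection onto $\{H>-\infty\}$.

The map $v\mapsto u$ is locally Lipschitz, and it is $C^1$ outside the null sets $\{c_{s\pi(s)}=\pm\eta\}$. Its Jacobian matrix is
$$\operatorname{diag}\big(Af(v_s,c_s)/q(c_s)\big)\,(I-\gamma B_\rho),$$
where $\rho$ is a sub-policy by Lemma 5(a). The claim follows by changing variables, since Lebesgue measure in $u$ is $\nu_0$ in $y$. ∎

Consequently,
$$Z_\pi\ge\mathbb E_{\nu_0}[Je^H],\quad\text{with equality for the full window.}\tag{3}$$
For the full window, we call $Q\propto Je^H\nu_0$ the *posterior*. By (2), given $y$, each unchosen reward is uniform on $[0,F(v_s-c_{sa})]$. Therefore
$$\bar r_\pi(s,a)=\frac{1+\mathbb 1\{a=\pi(s)\}}2\ \mathbb E_QF(v_s-c_{sa}).\tag{4}$$

## D Proofs for Section 4

*Proof of Theorem 1.* Averaging the column sums shows that $L\ge1/(1-\gamma)$. We use (I) with $\eta=1/(4L)$.

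Discounted visits to a state are maximized by a deterministic policy, so $L$ also bounds the column sums for sub-policies. With Schur's test, this gives
$$\|(I-\gamma P_\rho)^{-1}\|\le L,\qquad\|\gamma P\|\le C,\qquad\|g\|_\infty\le C.$$
For $k\ge1$, the entries of $P_\rho^k$ lie in $[0,\kappa/S]$. The expansion $\log\det(I-\gamma P_\rho)=-\sum_{k\ge1}\gamma^k\operatorname{tr}(P_\rho^k)/k$ then gives $|\log J|\le L\kappa$.

**Step 1: stability.** By Lemma 5(a,b),
$$v(y)-v(y')=(I-\gamma P_\rho)^{-1}e,\qquad\|e\|\le A\|y-y'\|,$$
for some sub-policy $\rho$. So $v$ and $c$ are $C$-Lipschitz in $y$. Each $c_{sa}$ is $C\sqrt{\kappa/S}$-Lipschitz, because $\|p_{sa}P_\rho^k\|^2\le\kappa/S$ for all $k\ge0$.

Suppose that $w\in\mathcal I^S$ and $t\in\mathbb R^S$ satisfy
$$w_s=\mathbb E_{\nu_t}T(y_s,c_s(w))\quad\text{for all }s.\tag{5}$$
Put $d=\|\mathbb E_{\nu_t}v-w\|_\infty$. Lemma 5(a) and (T1) give
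$$d\le\max_s\mathbb E_{\nu_t}\|c_s-c_s(w)\|_\infty\le\gamma d+C\sqrt{\kappa/S}.$$
Solving for $d$ and using (T1) again,
$$\|\mathbb E_{\nu_t}v-w\|^2+\mathbb E_{\nu_t}\|c-c(w)\|^2\le C\kappa.\tag{6}$$

**Step 2: lower bound on the volume.** Use the narrow window and $w=\mu\mathbf 1+\theta g$, where $\theta>0$ is a small constant. Then $c(w)=\theta\gamma Pg$.

The right side of (5) is continuous in $t_s$ and within $\|c_s(w)\|_\infty$ of $m(t_s)$. Since $m'(0)=\sigma^2>0$, the intermediate value theorem provides a solution with
$$|t_s|\le C\big(\theta|g_s|+\|c_s(w)\|_\infty\big).$$
Thus $\|t\|+\|c(w)\|\le C\theta\|g\|$. Now combine (3), (T2), (T3) and (6) with $\omega(c_s)\ge-C\|c_s\|^2$ and $g\perp\mathbf 1$:
$$\log Z_\pi\ge(\theta-C\theta^2)\|g\|^2-C\sqrt\kappa\,\|g\|-C\kappa.$$
For small $\theta$, this is at least $\|g\|^2/C-C\kappa$.

**Step 3: upper bound on the volume.** Use the full window. Let $Q$ be the posterior and $D=\mathrm{KL}(Q\|\nu_0)$, which is finite because the density is bounded. The pair $w=\mu\mathbf 1$, $t=0$ solves (5), with $c(w)=0$. Transporting (6) by (T1) gives
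$$\|\mathbb E_Qy-\mu\mathbf 1\|^2+\|\mathbb E_Qv-\mu\mathbf 1\|^2+\mathbb E_Q\|c\|^2\le C(\kappa+D).\tag{7}$$
By (T3) and $\omega\le0$,
$$\log Z_\pi+D\le g\cdot(\mathbb E_Qv-\mu\mathbf 1)+L\kappa\le C(\|g\|^2+\kappa)+D/2.\tag{8}$$
This proves the upper bound. With Step 2, it also gives $D\le C(\|g\|^2+\kappa)$.

**Step 4: the centroid.** Since $|F(v_s-c_{sa})-y_s|\le2\|c_s\|$, the upper bound follows from (4) and (7).

For the lower bound, note that $v-\mu\mathbf 1=(I-\gamma P_\pi)^{-1}(x-\mu\mathbf 1)$. Step 2 and the first inequality of (8) then give
$$\|g\|^2/C-C\kappa\le L\|g\|\,\|\bar r_\pi-r_\pi^\circ\|.$$
Young's inequality completes the proof. ∎

## E Proofs for Section 5.1

From now on we use (II) with $\eta=(1-\gamma)/4$, and constants depend on $A$ and $\gamma$. Put $\Gamma(s,s')=\sum_a|\Delta_{sa}(s')|$. Each row of $\Delta$ has mean zero and covariance
$$\frac{I-\mathbf 1\mathbf 1^\top/S}{S(K+1)}.\tag{9}$$

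### E.1 Typical Environments

**Lemma 7.** *W.h.p., the following hold.*

- *(P1) $\|\Delta\|\le C/\sqrt K$.*
- *(P2) Uniformly, $\Delta_{sa}(s')=o(K^{-1/2})$ and $K\,\Delta_{sa}\cdot\Delta_{sb}=\mathbb 1\{a=b\}+o(1)$.*
- *(P3) The row and column sums of $\Gamma$ are at most $C$, and $\sum_s\Gamma(s,s)^2\le C/K$.*
- *(P4) $\operatorname{tr}\Delta_\rho^2=o(n)$, uniformly over sub-policies.*

*Proof.* Generate each row $z=(s,a)$ by dividing $S$ independent $\mathrm{Gamma}(K/S)$ variables by their sum $\Sigma_z$. W.h.p., none of these variables exceeds $10\log S$. Truncate them at that level and center them, obtaining a matrix $X$. Its entries have variance $(1+o(1))K/S$ and fourth moment $O(K/S)$. W.h.p.,
$$\Delta_z=(X_z-\bar X_z\mathbf 1)/\Sigma_z,$$
where $\bar X_z$ is the row average.

Apply Bernstein's inequality to the row and column sums of $X$, to the products $X_{sa}\cdot X_{sb}$, and to $\sum_sX_{sa}(s)^2$. W.h.p., all of them are within $C(\sqrt{K\log S}+\log^3S)=o(K)$ of their means. In particular, $\Sigma_z=(1+o(1))K$ and $\bar X_z=o(K/S)$. With $|\Delta_z(s')|\le p_z(s')+1/S$, this gives (P2) and (P3). Property (P1) follows from (T5).

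These estimates also give $\|X/K\|_F^2=O(n)$ and $\|\Delta-X/K\|_F^2=o(n)$. For (P4), it therefore suffices to show $\operatorname{tr}X_\rho^2=o(SK)$. We have
$$\operatorname{tr}X_\rho^2=O(K)+2\sum_{a,b}\sum_{s<s'}\rho_{sa}\rho_{s'b}\,X_{sa}(s')X_{s'b}(s).$$
For fixed $a,b$, the triangular matrix $(X_{sa}(s')X_{s'b}(s))_{s<s'}$ has independent centered entries. By (T5), its norm is $O(\sqrt K+\log^{5/2}S)=o(K)$. ∎

### E.2 Proof of Theorem 2

Fix any sequence of environments satisfying (P1)–(P4), and any sequence of policies. As these are arbitrary, the estimates below are uniform.

Lemma 5(a) gives $\|v-y\|\le\|c\|\le\|\Delta\|\,\|v\|$. Also $h_\pi=\Delta^\top(\pi-\mathsf u)$. Hence, for every $y$,
$$\|v-y\|,\ \|c\|,\ \|g\|=O(\sqrt n).\tag{10}$$
Expand the log-determinants in traces. Using (P4), and $|\operatorname{tr}\Delta_\rho^k|\le S\|\Delta\|^k$ for $k\ge3$, we get
$$\log J=-\gamma\operatorname{tr}(\Delta_\pi-\Delta_\rho)+o(n).\tag{11}$$
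The trace in (11) is $O(\sqrt n)$ by (P3).

Call a sequence of laws $Q$ *admissible* if $Q$ is absolutely continuous, is carried by $\{H>-\infty\}$, and satisfies $W_2^2(Q,\nu_0)=O(n)$. Couple $y\sim Q$ optimally with $y'\sim\nu_0$. Let $\xi_s\in\mathcal D$ be the value of $c_s(\cdot)$ at the vector $y'$ with its $s$-th entry replaced by $\mu$. Then $\xi_s$ is centered and independent of $y'_s$. By (10), (P1) and (P3),
$$\mathbb E\|\xi_s\|^2\le C/K,\qquad\mathbb E\|c-\xi\|^2=O(n/K).\tag{12}$$
For a uniformly random state $s$, it follows that
$$(y_s-y'_s,\ c_s,\ \xi_s)\to0\quad\text{in probability.}\tag{13}$$

**Lemma 8.** *For admissible $Q$, the following hold.*

*(i) If $\psi=T-y$ or $\psi=F(T-c_a)-y$, then $\sum_s(\mathbb E\psi(y_s,c_s))^2=o(n)$.*

*(ii) $\mathbb E\log J=-\frac{\gamma A}{A^2-1}\ell_\pi+o(n)$.*

*(iii) $\mathbb E\sum_s\omega(c_s)\le-\chi\gamma^2n+o(n)$, with equality for the narrow window.*

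*Proof.* (i) The function $\psi$ is Lipschitz in $c$, so by (12) we may replace $c_s$ by $\xi_s$. It vanishes at $c=0$ and is $C^1$ near every point $(y,0)$. Thus
$$\psi(y_s,\xi_s)=\nabla_c\psi(y_s',0)\cdot\xi_s+e_s\|\xi_s\|,$$
where the $e_s$ are bounded and $\sum_s\mathbb Ee_s^2=o(S)$ by (13). The first term has mean zero. The squared mean of the second is at most $C\,\mathbb Ee_s^2/K$.

(ii) By (13) and Lemma 5(c), $\sum_s\mathbb E\|\rho_s-\rho^\circ(y'_s)\|^2=o(S)$. By (P3) and Cauchy–Schwarz, replacing $\rho$ by $\rho^\circ$ in (11) costs $o(\sqrt n)$ in expectation. Finally, $\pi-\mathbb E\rho^\circ=\frac A{A^2-1}(\pi-\mathsf u)$.

(iii) Let $\zeta\sim\mathcal N(0,\gamma^2\sigma^2I_A/K)$. By (P2) and Lindeberg's theorem, $\sqrt K\xi_s$ converges in law to $\sqrt K\zeta$, uniformly in $s$. Second moments converge too, so the convergence holds in $W_2$. Together with (12), this shows that every $\phi$ satisfying (1) on $\mathbb R^A$ obeys
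$$\mathbb E\sum_s\phi(c_s)=S\,\mathbb E\phi(\zeta)+o(n).\tag{14}$$
The label of the chosen action is irrelevant here, since $\zeta$ is exchangeable.

Let $\tilde\omega$ be $\omega$ times a smooth $[0,1]$-valued cutoff that equals one near $0$ and is supported in $\{\|c\|_\infty<\eta\}$. Then $\omega\le\tilde\omega$. For the narrow window, we also have
$$\omega\ge\tilde\omega-C\min(\|c\|^2,\|c\|^3),$$
and the last term contributes $o(n)$ by (14).

With $q$ taken for the full window,
$$\tilde\omega=q-1-\lambda-\lambda^2/2+O(\|c\|^3)\quad\text{on }\mathbb R^A.$$
Since $q/A$ is the probability that action 1 attains the maximum, exchangeability gives $\mathbb Eq(\zeta)=1$. Moreover, $\mathbb E\lambda(\zeta)=0$ and $\mathbb E\lambda(\zeta)^2=2\chi\gamma^2/K$. Applying (14) to $\tilde\omega$ finishes the proof. ∎

*Proof of Theorem 2.* Put
$$R:=g\cdot(v-y)+\sum_s\omega(c_s)+\log J,\qquad R_0:=-\frac{\gamma A}{A^2-1}\ell_\pi-\chi\gamma^2n,$$
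and $\Xi:=\log Z_\pi-\sum_s\Lambda(g_s)$. We have $R\le Cn$ and $R_0=O(n)$. By (3), $\Xi\ge\log\mathbb E_{\nu_g}e^R$, with equality for the full window.

For the narrow window, $\nu_g$ is admissible by (T1) and (T2). Jensen's inequality and Lemma 8 give $\Xi\ge R_0-o(n)$.

For the full window, the posterior satisfies
$$\Xi+\mathrm{KL}(Q\|\nu_g)=\mathbb E_QR\le Cn.$$
So the divergence is $O(n)$, and $Q$ is admissible by (T1). Lemma 8 now improves the right side to $R_0+o(n)$. Therefore
$$\Xi=R_0+o(n),\qquad\mathrm{KL}(Q\|\nu_g)=o(n).$$
The first identity is the volume formula. The second gives $\sum_s(\mathbb E_Qy_s-m(g_s))^2=o(n)$ by (T1). The centroid formula then follows from (4) and Lemma 8(i). ∎

### E.3 Proof of Proposition 3

Theorem 2, (T2) and (10) give $|\log Z_\pi|\le Cn$. Since $\min_\pi Z_\pi\le1$, the first claim follows once we find a policy with $\log Z_\pi\ge n/C$.

Let $w$ equal $1$ on $\lfloor S/2\rfloor$ states and $-1$ on the others. Take $\pi(s)=\arg\max_a\Delta_{sa}\cdot w$. The vectors
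$$d_s:=\Delta_{s\pi(s)}-\frac1A\sum_a\Delta_{sa}$$
are i.i.d. and sum to $h_\pi$. By (9), $\mathbb Ed_sd_s^\top\preceq\frac A{SK}I$. Hence $b:=\mathbb Eh_\pi$ satisfies $\|b\|^2\le An$.

Each $\sqrt K\,\Delta_{sa}\cdot w$ is an affine image of a Beta variable and is asymptotically standard normal. Therefore
$$\|b\|\ge b\cdot w/\sqrt S=\sqrt S\ \mathbb E\max_a\Delta_{sa}\cdot w\ge\sqrt n/C.$$
By (T6) and (P2), w.h.p.,
$$\|h_\pi\|^2=(1-1/A)n+\|b\|^2+o(n).$$

The vector $b$ is constant on each half, so $b(s')^2=O(1/K)$. Also $\mathbb Ed_s(s')^4=O(1/(SK^3))$. It follows that $\mathbb Eh_\pi(s')^4=O(K^{-2})$, and Cauchy–Schwarz gives $\sum_{s'}|h_\pi(s')|^3=o(n)$ w.h.p. Moreover, $\ell_\pi=\sum_sd_s(s)$ has mean zero and variance $O(1/K)$. Theorem 2 and (T2) now yield
$$\log Z_\pi=\tfrac12\alpha^2\sigma^2\gamma^2\|b\|^2+o(n)\ge n/C.$$

Finally, let $A=2$ and $K=S$, so $\alpha=4$. A $\mathrm{Beta}(a,b)$ variable is sub-Gaussian with variance proxy $1/(4(a+b+1))$ [14], whence $\Lambda(t)\le t^2/32$. An $S\times S$ matrix of i.i.d. centered entries with variance $\varsigma^2$ and finite fourth moment has norm $(2\varsigma+o(1))\sqrt S$ [15]. By the representation in Lemma 7, the transition matrices $P_1,P_2$ of the two actions satisfy $\|P_1-P_2\|^2\le(8+o(1))/S$.

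Thus $\|h_\pi\|^2\le2+o(1)$, and $0\le\sum_s\Lambda(g_s)\le\gamma^2+o(1)$. The range of $\ell_\pi$ has length $\sum_s|p_{s1}(s)-p_{s2}(s)|$, which tends to one. Theorem 2 gives the stated bound, and $e^{5/3}<5.3$. ∎

## F Proofs for Section 5.2

Put $\varepsilon:=\sqrt S/K$, so that $\varepsilon^2=n/K$. For $r$ uniform on $\mathfrak R$, let $y^\circ_s=\max_ar(s,a)$. The vector $v$ associated with $\pi^*$ solves $v_s=\max_a(r(s,a)+c_{sa})$. As in (10), property (P1) implies
$$\|v-y^\circ\|=O(\sqrt n).\tag{15}$$

### F.1 Proof of Theorem 4 When $\varepsilon\to0$

We have $\mathbb E\operatorname{tr}\Gamma^k=O(1)$ for $k\le3$. Indeed, the rows of $\Gamma$ are independent, and its entries are at most $A$ with means at most $2A/S$. So a closed walk through $j$ distinct states has expected weight $O(S^{-j})$. By Markov's inequality, it suffices to treat a fixed sequence of environments satisfying (P1)–(P4) and $\operatorname{tr}\Gamma^k=O(1)$ for $k\le3$.

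Use the narrow window, and define $\tilde Z_\pi:=\mathbb E_{\nu_0}e^H$, which omits the factor $J$.

**Step 1: changing one action.** Change $\pi$ in state $s$ from $a$ to $a'$, keep $y$ fixed, and mark the new quantities by primes. By Lemma 5(a),
$$v'-v=e\,(I-\gamma\Delta_\rho)^{-1}\mathbf e_s$$
for some sub-policy $\rho$ and some scalar $|e|\le2\|c_s\|$, where $\mathbf e_s$ is a basis vector. Up to Euclidean errors $O(|e|/K)$, this gives
$$v'-v=e\,(\mathbf e_s+\gamma\Delta_\rho\mathbf e_s),\qquad c'-c=e\gamma\Delta\mathbf e_s.$$
Substitute these into
$$H'-H=\alpha(c'_{sa'}-c'_{sa})+g\cdot(v'-v)+\sum_j\big(\omega'(c'_j)-\omega(c_j)\big),$$
where $\omega'$ differs from $\omega$ only in state $s$. Using (1) and $(\|g\|+\|c\|)/K=O(K^{-1/2})$, we obtain
$$|H'-H-\alpha(c_{sa'}-c_{sa})|\le C\|c_s\|\beta_s,\tag{16}$$
with
$$\beta_s:=K^{-1/2}+|g_s|+\|c_s\|+\sum_j\Gamma(j,s)\big(|g_j|+\|c_j\|\big).$$
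The entries of $c$ are bounded on the narrow window, and those of $g$ are bounded by (P3). With (10) and (P3), this gives $\|\beta\|_\infty\le C$ and $\|\beta\|^2\le Cn$.

**Step 2: the weights $\tilde Z_\pi$ are nearly uniform.** Take expectations under the law proportional to $e^H\nu_0$. This law is admissible, since $|H-g\cdot y|\le Cn$. By (12),
$$\|\mathbb Ec\|^2=O(\varepsilon^2),\qquad\mathbb E\|c_s\|^2\le C/K+\delta_s,$$
where $\delta_s\ge0$ and $\sum_s\delta_s=O(\varepsilon^2)$.

Let $X=\log\tilde Z_\pi$. Jensen's inequality gives $X'-X\ge\mathbb E(H'-H)$. In the notation of (T4), inequality (16) therefore yields
$$\sum_s(X-X_s)^2\le C\|\mathbb Ec\|^2+C\sum_s(1/K+\delta_s)\,\mathbb E\beta_s^2=O(\varepsilon^2),$$
uniformly in $\pi$. By (T4) and Pinsker's inequality, the law proportional to $\tilde Z_\pi$ is within $O(\varepsilon)$ of uniform in total variation.

**Step 3: restoring $J$.** Let $r$ be uniform on $\mathfrak R$, and let $\mathcal E=\{v\in\mathcal I^S\}$. By Lemma 6,
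$$A^{-S}\tilde Z_\pi=\mathbb E\big[J^{-1}\mathbb 1_{\mathcal E}\mathbb 1\{\pi^*=\pi\}\big].$$
It remains to prove that $J^{-1}\mathbb 1_{\mathcal E}\to1$ in $L^1$, since this gives $A^{-S}\sum_\pi|\tilde Z_\pi-Z_\pi|\to0$.

By (15), $\|c-\gamma\Delta y^\circ\|=O(\varepsilon)$. Hoeffding's inequality then gives $\|c\|_\infty\to0$ in probability, so $\Pr(\mathcal E)\to1$. Next,
$$\log J=-\sum_{k=1}^3\frac{\gamma^k}k\big(\operatorname{tr}\Delta_{\pi^*}^k-\operatorname{tr}\Delta_\rho^k\big)+O(\varepsilon^2),$$
which is bounded because $|\operatorname{tr}\Delta_\rho^k|\le\operatorname{tr}\Gamma^k$. For any two sub-policies,
$$|\operatorname{tr}\Delta_\rho^k-\operatorname{tr}\Delta_{\rho'}^k|\le k\sum_s\Gamma^k(s,s)\,\|\rho_s-\rho'_s\|.\tag{17}$$

Both $\pi^*(s)$ and $\rho_s$ are fixed functions of $(r(s,\cdot),c_s)$. For almost every $r(s,\cdot)$, they are continuous at $c_s=0$. By (17), setting $c=0$ changes the traces by $o(1)$ in probability. Each resulting sub-policy has independent rows, with mean $\mathsf u$ by symmetry.

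For such a sub-policy, (17) and the Efron–Stein inequality bound the variance of the trace by
$$C\sum_s\Gamma^k(s,s)^2\le C\max_{s,s'}\Gamma(s,s')\operatorname{tr}\Gamma^k=o(1).$$
Its mean differs from $\operatorname{tr}\Delta_{\mathsf u}^k$ only through closed walks that repeat a state. There are none for $k=1$. For $k=2,3$, they contain a self-loop, so their total weight is at most $C\max_{s,s'}\Gamma(s,s')\operatorname{tr}\Gamma^{k-1}=o(1)$.

Both traces are therefore $\operatorname{tr}\Delta_{\mathsf u}^k+o(1)$ in probability, and $\log J\to0$. Bounded convergence finishes the proof. ∎

### F.2 Proof of Theorem 4 When $\varepsilon\to\infty$

Let $\mathbb P_1$ be the joint law of $(P,\pi^*)$. Let $\mathbb P_0$ be the law of $P$ together with an independent uniform policy. Their total variation distance is $\mathbb E\,\mathrm{TV}$. We distinguish them using
$$U:=\sum_{z\ne z'}\Delta_z\cdot\Delta_{z'},$$
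where $z$ and $z'$ range over the state-action pairs *not* chosen by the policy. Under $\mathbb P_0$, (9) and (T6) give $U=O_{\mathbb P}(\varepsilon)$.

Under $\mathbb P_1$, condition on $\pi^*=\pi$, on the chosen rows $P_\pi$, and on the chosen rewards $x$. These determine $v$. By (2), the unchosen rows are then independent. Row $z=(s,a)$ has density $F(v_s-\zeta)/\theta_z$ with respect to its Dirichlet law, where
$$\zeta:=\gamma\Delta_z\cdot v,\qquad\theta_z:=\mathbb E_{\rm Dir}F(v_s-\zeta)\le1.$$
We apply (T6) to these rows, with $\tau=\sum_z1/(\theta_zSK)$.

**Step 1: the fluctuations.** Before conditioning, $\mathbb E\prod_{z'\ne z}\theta_{z'}$ is the probability that $\pi$ is optimal once the pair $z$ is deleted. Relabeling actions, as in [4, Appendix C.4], shows that this equals $1/((A-1)A^{S-1})$, and that $\Pr(\pi^*=\pi)=A^{-S}$. Hence
$$\mathbb E[1/\theta_z\mid\pi^*=\pi]\le\frac A{A-1},$$
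and $\tau=O_{\mathbb P}(1/K)$.

**Step 2: the mean.** Let $b_z$ be the conditional mean of $\Delta_z$, and let $b=\sum_zb_z$. Let $\tilde v$ be $v$ minus its average. Since $\mathbb E_{\rm Dir}\zeta=0$ and $F$ is nondecreasing,
$$-\gamma\,b_z\cdot\tilde v=\mathbb E_{\rm Dir}\big[\zeta\,\big(F(v_s)-F(v_s-\zeta)\big)\big]/\theta_z\ge0.$$
Suppose that $v_s\in[1/4,3/4]$. Then the integrand is at least $|\zeta|\min(|\zeta|,1/4)$, which is at least $(1-\gamma)\zeta^2/4$ because $|\zeta|\le1/(1-\gamma)$. By (9),
$$-b_z\cdot\tilde v\ge\frac{\|\tilde v\|^2}{CSK}.$$

The marginal law of $P$ is the same under $\mathbb P_1$ and $\mathbb P_0$, so (15) holds w.h.p. By the law of large numbers for $y^\circ$, at least $S/C$ states have $v_s\in[1/4,3/4]$, and $\|\tilde v\|^2\ge S/C$. Therefore, w.h.p.,
$$\|b\|\ge-b\cdot\tilde v/\|\tilde v\|\ge\varepsilon/C.$$

Now (T6) gives $U=\|b\|^2+O_{\mathbb P}(\varepsilon+\|b\|/\sqrt K)$ under $\mathbb P_1$. The event $\{U>\varepsilon^{3/2}\}$ thus has probability tending to one under $\mathbb P_1$ and to zero under $\mathbb P_0$. Hence $\mathbb E\,\mathrm{TV}\to1$, and $\mathrm{TV}\to1$ in probability. ∎
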